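# The minimal horizon for recursive feasibility of continuous-time model predictive control under local cost controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampled-data Model Predictive Control (MPC) of constrained continuous-time systems without terminal costs or constraints. Assuming a positive definite stage cost and local cost controllability with a constant bound, we determine the exact worst-case horizon for recursive feasibility on a sublevel set of the value function. Every longer horizon yields recursive feasibility and a relaxed Lyapunov inequality. For every shorter horizon exceeding the sampling period, some system satisfying the assumptions runs into infeasibility. The threshold diverges logarithmically as the sampling period tends to zero, and one fixed system with compact constraints exhibits this divergence. The divergence disappears if the equilibrium has zero cost and lies in the interior of a compact constraint set. For stabilisable linear-quadratic problems whose constraint set is also convex, a horizon logarithmic in the inverse distance to the boundary of the viability kernel suffices, and this order is optimal.

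## I. Introduction

MPC repeatedly solves a finite-horizon optimal control problem, and is of use only if this problem remains solvable along the closed loop. Terminal constraints can enforce such recursive feasibility [1]. Without them, one relies on a long prediction horizon, whose length is usually estimated by means of cost controllability [2]. Under a global version of this property, Grüne [3] derived discrete-time stability estimates together with worst-case examples, and Reble and Allgöwer [4] derived continuous-time estimates. The latter degenerate as the sampling period tends to zero [5, Thm. 4.3], and growth conditions have been used to counteract this effect [6].

Under state constraints, cost controllability can typically be expected only near the equilibrium. This case was treated by Boccia, Grüne and Worthmann [7] in discrete time and by Esterhuizen, Worthmann and Streif [8] in continuous time. For initial states of optimal cost at most $C$, Theorem 1 of [8] requires a horizon of order at least $C\ln C$ and an additional consistency assumption. In discrete time, Köhler and co-authors, building on [9], obtained horizons that are the sum of a term linear in $C$ and a local term, see [10], [11] and the survey [12]. The recent work [13] instead modifies the cost by a weighted tail. These feasibility results are all sufficient conditions.

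In this paper, we determine the exact threshold in the setting of [8]. Let $\gamma$ be the local controllability constant, $M$ a lower bound on the stage cost outside the controllability region, and $\delta$ the sampling period. For $\delta\le\gamma$ and $C\ge M(\gamma+\delta)$, the threshold is
$$T^\star=\frac CM-\gamma+\delta+\gamma\ln\frac{\gamma}{\delta}.\tag{1}$$
Formula (6) below covers all $C,\delta>0$. Sufficiency (Theorem 1) needs no consistency assumption and is a continuous-time counterpart of the bounds in [10]–[12]. The main novelty is necessity (Theorem 2): below $T^\star$, feasibility itself can be lost. Moreover, a single system attains (1) for all these $C$ and $\delta$, so the degeneration under fast sampling is a property of the closed loop and not merely of the estimates.

The paper is organised as follows. Section II fixes the setting. Sections III and IV prove sufficiency and necessity, and Section V gives horizons independent of $\delta$ for interior equilibria. Section VI treats the Linear-Quadratic (LQ) case with compact convex constraints. There, the horizon of order $\varepsilon^{-1}\ln(1/\varepsilon)$ from [8, Cor. 2] is reduced to order $\ln(1/\varepsilon)$, where $\varepsilon$ is the distance to the boundary of the viability kernel. The example in Section VII shows that this order is optimal, and Section VIII concludes.

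**Notation:** $|\cdot|$ and $\operatorname{dist}$ are the Euclidean norm and distance. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. Controls are measurable and locally essentially bounded, and are identified if they agree almost everywhere.

## II. Problem setting

Consider the system
$$\dot x(t)=f(x(t),u(t)),\qquad (x(t),u(t))\in\mathcal E\subseteq\mathbb R^n\times\mathbb R^m,\tag{2}$$
with continuous $f$ and unique solutions $x(t;x_0,u)$. Let $U(x):=\{u:(x,u)\in\mathcal E\}$ and $X:=\{x:U(x)\neq\emptyset\}$. For $T\in(0,\infty]$, let $\mathcal U_T(x_0)$ be the set of controls that are admissible up to time $T$. The *viability kernel* is $\mathcal A:=\{x_0:\mathcal U_\infty(x_0)\ne\emptyset\}$.

Given a continuous stage cost $\ell:\mathbb R^n\times\mathbb R^m\to[0,\infty)$, the Optimal Control Problem (OCP) is
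$$V_T(x_0):=\inf_{u\in\mathcal U_T(x_0)}J_T(x_0,u),\qquad J_T(x_0,u):=\int_0^T\ell(x(s;x_0,u),u(s))\,ds,$$
with $\inf\emptyset=\infty$. We write $V_T^{-1}[0,C]:=\{x\in X:V_T(x)\le C\}$ and $\ell^\star(x):=\inf_{u\in U(x)}\ell(x,u)$. Note that $V_T\le V_\infty$. As in [8], feasible finite-horizon OCPs are assumed to have minimisers.

Fix a time shift $\delta>0$ and a horizon $T>\delta$, and put $\sigma:=T-\delta$. At each time $k\delta$, the MPC algorithm measures the state $\hat x$, selects any minimiser $u^\star\in\mathcal U_T(\hat x)$, and applies it for $\delta$ time units. The next state is $\tilde x:=x(\delta;\hat x,u^\star)$. A set is *forward invariant* if, for each of its points $\hat x$, the OCP is feasible and $\tilde x$ again belongs to the set. MPC is recursively feasible on such a set.

Let $(\bar x,\bar u)\in\mathcal E$ satisfy $f(\bar x,\bar u)=0$. We use two assumptions from [8].

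- **(A1)** There are $\underline\eta,\overline\eta\in\mathcal K_\infty$ with $\underline\eta(|x-\bar x|)\le\ell^\star(x)\le\overline\eta(|x-\bar x|)$ on $X$.
- **(A2)** There are $\gamma>0$ and a neighbourhood $\mathcal N$ of $\bar x$ with $V_\infty\le\gamma\ell^\star$ on $\mathcal N\cap X$.

By A1, we can fix $M\in(0,\infty)$ with $\ell^\star\ge M$ on $X\setminus\mathcal N$. The consistency assumption of [8] is the following.

- **(A3)** For given $T$ and $C$, there is $\bar C$ with $t\,\ell^\star\le\bar C\,V_t$ on $V_T^{-1}[0,C]$ for all $t\in(0,T]$.

Theorem 1 of [8] gives a relaxed Lyapunov inequality on $V_T^{-1}[0,C]$ under A1–A3, provided that $T=N\delta$ with $N\in\mathbb N$, $\delta<\beta:=\max\{C/M,\gamma\}$, and
$$\max\Big\{\frac{C}{M\delta},\ \bar C\Big(\frac\beta\delta\Big)^2\Big\}\Big(\frac{\beta}{\beta+\delta}\Big)^{N-1}<1.\tag{3}$$

## III. Recursive feasibility and asymptotic stability

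Let $\phi(r):=\min\{r/\gamma,M\}$ for $r\in\mathbb R\cup\{\infty\}$. Distinguishing whether or not $x\in\mathcal N$, we obtain
$$\ell^\star(x)\ge\phi(V_\infty(x))\qquad\forall\,x\in X.\tag{4}$$
Let $S_t(r)$ be the solution of $\dot y=-\phi(y)$, $y(0)=r$, and put
$$G_t(r):=r-S_t(r)=\int_0^t\phi(S_s(r))\,ds.$$
For $r>0$ we have $\Phi(S_t(r))=\Phi(r)-t$, where
$$\Phi(r):=\int_{\gamma M}^r\frac{ds}{\phi(s)}=\begin{cases}\gamma\ln\big(r/(\gamma M)\big),&r\le\gamma M,\\ r/M-\gamma,&r\ge\gamma M.\end{cases}$$
Both $S_t(r)$ and $G_t(r)$ are nondecreasing in $r$. Since $\phi(y)/y$ is nonincreasing, the ratio
$$\frac{S_t(r)}r=\exp\Big(-\int_0^t\frac{\phi(S_s(r))}{S_s(r)}\,ds\Big)$$
is nondecreasing in $r>0$ as well. Moreover, for $r\ge0$,
$$G_t(r)\ge G_t(\gamma\phi(r))=\gamma\phi(r)(1-e^{-t/\gamma})\ge\frac{t\,\phi(r)}{1+t/\gamma}.\tag{5}$$

We define the *critical horizon* by
$$T^\star(C,\delta):=\delta+\Phi(C)-\Phi(G_\delta(C)).\tag{6}$$
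It exceeds $\delta$. Since $T-T^\star=\Phi(G_\delta(C))-\Phi(S_\sigma(C))$,
$$T-T^\star\ \text{ has the same sign as }\ G_\delta(C)-S_\sigma(C).\tag{7}$$
If $C\ge M(\gamma+\delta)$, then $G_\delta(C)=M\delta$, which gives (1) for $\delta\le\gamma$.

The following proposition bounds the finite-horizon value from below in terms of the infinite-horizon value, even if the latter is infinite.

**Proposition 1.** *Let A1 and A2 hold. Then $V_t(x)\ge G_t(r)$ for all $x\in X$, $t>0$ and finite $r\in[0,V_\infty(x)]$.*

*Proof.* Let $u\in\mathcal U_t(x)$ and $y(s):=r-J_s(x,u)$. Concatenation of controls gives $y(s)\le V_\infty(x(s;x,u))$. Hence (4) yields $\dot y\le-\phi(y)$ almost everywhere. As $\phi$ is Lipschitz, the comparison principle gives $y(t)\le S_t(r)$, that is, $J_t(x,u)\ge G_t(r)$. ∎

We can now state the first half of our main result.

**Theorem 1.** *Let A1 and A2 hold, let $C,\delta>0$, and let $T>T^\star(C,\delta)$. Put $a_1:=S_\delta(C)/C$ and $a_2:=S_\sigma(C)/C$. Then*
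$$\rho:=\frac{a_1}{1-a_2}<1,\qquad\alpha:=\frac{a_1a_2}{(1-a_1)(1-a_2)}<1,$$
*and every $\hat x\in V_T^{-1}[0,C]$ satisfies*
$$V_T(\tilde x)\le V_\infty(\tilde x)\le\min\big\{\rho V_T(\hat x),\ V_T(\hat x)-(1-\alpha)J_\delta(\hat x,u^\star)\big\}.\tag{8}$$
*In particular, $V_T^{-1}[0,C]$ is forward invariant. If, in addition, $\mathcal E$ is bounded or A3 holds, then $\bar x$ is asymptotically stable with domain of attraction containing this set.*

*Proof.* By (7), $a_1+a_2<1$, which gives $\rho,\alpha<1$. Write $V:=V_T(\hat x)$, $I:=J_\delta(\hat x,u^\star)$ and $W:=V-I$. Proposition 1 at $\hat x$ with $r=V$ gives $I\ge G_\delta(V)$. Hence
$$W\le S_\delta(V)\le a_1V,\qquad W\le\frac{a_1}{1-a_1}I.$$
Next, apply Proposition 1 at $\tilde x$ with $r:=\min\{C,V_\infty(\tilde x)\}$. The remainder of $u^\star$ is admissible from $\tilde x$ for $\sigma$ time units, so
$$W\ge V_\sigma(\tilde x)\ge G_\sigma(r)\ge(1-a_2)r.$$
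Thus $r\le\rho V<C$, and therefore $r=V_\infty(\tilde x)$. Also,
$$r\le W+\frac{a_2}{1-a_2}W\le V-I+\alpha I,$$
which proves (8).

For $t\in[0,\delta]$ we have $V_T(x(t;\hat x,u^\star))\le I+V_\infty(\tilde x)\le2V$. Along the closed loop from $x_0$, the function $V_T$ is therefore at most $2\rho^kV_T(x_0)$ on $[k\delta,(k+1)\delta]$. Furthermore, $V_T(x_0)\le\gamma\overline\eta(|x_0-\bar x|)$ on $\mathcal N\cap X$.

It remains to show that $V_T(x_j)\to0$ implies $x_j\to\bar x$. Under A3, this follows from $T\ell^\star\le\bar CV_T$ and A1. If $\mathcal E$ is bounded, let $\bar f>0$ bound $|f|$ on $\mathcal E$. Then $|x-\bar x|\ge r$ implies $V_T(x)\ge\underline\eta(r/2)\min\{T,r/(2\bar f)\}$. ∎

For $C\le\gamma M$, the number $1-\alpha$ is the index of [4] for a constant growth bound.

**Remark 1.** If $\bar x$ is not isolated in $X$, the hypotheses of [8, Thm. 1] imply $T>T^\star$. Indeed, A2 and A3 then force $\bar C\ge T/\gamma\ge N\delta/\beta$. So (3) gives $N\ge2$ and $(\beta/(\beta+\delta))^{N-1}<\delta/(2\beta)$. Since $\phi(r)\ge r/\beta$ on $[0,C]$,
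$$a_2\le e^{-\sigma/\beta}\le\Big(\frac\beta{\beta+\delta}\Big)^{N-1}<\frac{\delta}{2\beta}\le1-e^{-\delta/\beta}\le1-a_1.$$
For $\gamma=M=1$, $C=100$ and $\delta=0.1$, condition (3) requires $T>2000$, whereas $T^\star\approx101.4$.

## IV. Necessity of the critical horizon

Let $\mathfrak S(\gamma,M)$ be the class of systems (2), together with their stage costs, that have the following properties:

- $\mathcal E$ is compact, and feasible finite-horizon OCPs have minimisers;
- A1 and A2 hold with the constants $\gamma$ and $M$;
- A3 holds for all $T$ and $C$, with $\bar C=1+T/\gamma$.

By Remark 1, this value of $\bar C$ is within one of the smallest possible.

**Theorem 2.** *Let $\gamma,M>0$.*

1. *For all $C,\delta>0$ and $T\in(\delta,T^\star(C,\delta))$, there are a system in $\mathfrak S(\gamma,M)$ and a state $x_0\in V_T^{-1}[0,C]$ from which MPC meets an infeasible OCP after finitely many steps, whichever minimisers are selected.*
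2. *One system, depending only on $\gamma$ and $M$, serves for all such triples $(C,\delta,T)$ with $C\ge M(\gamma+\delta)$.*

*In both statements, if $\delta<\gamma$, then $x_0$ can be chosen with $V_\infty(x_0)\le C$.*

The construction models a debt $z$ that must stay below a falling ceiling $q$. The ceiling can be held in place for a fee, which is added to the debt. Below the critical horizon, paying this fee for one more step always looks cheaper than repaying the debt.

Fix $\omega\ge0$, a smooth function $p:\mathbb R/\mathbb Z\to[0,\infty)$, and $c\ge3M$ such that $\lambda:=M\max p/c<1$. The states are $0\le z\le q\le\infty$, $b\in[0,1]$ and $\theta\in\mathbb R/\mathbb Z$. The inputs are $v$ and $w$, and the dynamics are
$$\dot z=(p(\theta)v-1)\phi(z)-w,\quad\dot q=-c(1-v),\quad\dot b=(1-b)(1-v),\quad\dot\theta=\omega.\tag{9}$$
The stage cost is $\ell=\phi(z)+w$, and the input constraints are
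$$0\le v\le1,\qquad0\le w\le c(1-v),\qquad v=0\text{ if }b>0,\qquad w=0\text{ if }z>\gamma M.\tag{10}$$
Infinite coordinates remain infinite. All states with $z=0$ are identified with one absorbing equilibrium. For finite $z(0)$, (9) gives
$$J_t\ge z(0)-z(t)+\int_0^tp(\theta)\,v\,\phi(z)\,ds,\tag{11}$$
with equality until the equilibrium is reached.

**Proposition 2.** *The system (9)–(10) can be written in the form (2) with $n=5$ and $\bar x=0$, and it belongs to $\mathfrak S(\gamma,M)$.*

The proof is given in the appendix.

*Proof of Theorem 2.* Put $d:=S_\sigma(C)$. By (7), $d>G_\delta(C)$. We distinguish two cases.

- *Case 1:* $C\ge M(\gamma+\delta)$. We only use that $C\ge\gamma M$ and $d>M\delta$.
- *Case 2:* $C<M(\gamma+\delta)$. We only use that $d>G_\delta(C)$.

If $\delta<\gamma$ and $d>\gamma M$, we lower $C$ to $M(\gamma+\sigma)$. Then $d=\gamma M>M\delta\ge G_\delta(C)$, so the properties we use are preserved. Hence we may assume $d\le\gamma M$ whenever $\delta<\gamma$.

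**Step 1: parameters.** The initial state is $x_0=(C,q_0,0,\theta_0)$, where
$$q_0:=d+c\sigma\ge C+(c-M)\sigma.$$
Put $\Delta:=0$ in Case 1 and $\Delta:=M\delta$ in Case 2. We choose the parameters and a number $\epsilon\in(0,1)$ such that
$$3\epsilon MT\le q_0-C,\qquad3\epsilon MT+\Delta\le\tfrac23(q_0-\gamma M).\tag{12}$$

In Case 1, take $c=3M$, $\omega=0$ and $p(\theta)=1+\sin^2(\pi\theta)$. This system does not depend on $(C,\delta,T)$. Since $q_0-\gamma M\ge q_0-C\ge2M\sigma$, a small $\epsilon$ satisfies both (12) and $d>(1+\epsilon)M\delta$. Choose $\theta_0$ with $p(\theta_0)=1+\epsilon$.

In Case 2, first choose $\epsilon$ with $d-G_\delta(C)>3\epsilon M\delta$. Take $\omega=1/\delta$, $\theta_0=0$, and $p$ supported in $[1-\epsilon,1]$ with integral $1+\epsilon$. Then take $c\ge3M$ so large that $\lambda<1$, $\lambda d\le\epsilon M\delta$ and (12) hold.

**Step 2: the reference trajectory.** Let $Z$ be the $z$-component of the solution of (9) from $x_0$ with $(v,w)\equiv(1,0)$, ignoring the constraint $z\le q$. Put $z_k:=Z(k\delta)$. In both cases, $p(\theta(t))$ is $\delta$-periodic with mean $1+\epsilon$, and $\frac{d}{dt}\Phi(Z)=p-1$. Hence $\Phi(z_k)=\Phi(C)+k\epsilon\delta$, so $z_k$ increases to infinity.

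In both cases we also have $-\Delta/M\le\int_0^t(p-1)\,ds\le\epsilon t+2\epsilon\delta$ for $t\ge0$. Since $\Phi'\ge1/M$, it follows that $z_{k+1}-z_k\le\epsilon M\delta$ and
$$Z(k\delta+t)\ge z_k-\Delta\quad(t\ge0),\qquad Z(k\delta+t)\le z_k+3\epsilon MT\quad(0\le t\le T).\tag{13}$$
Let $\bar k$ be the first index with $z_{\bar k}+3\epsilon MT>q_0$. By (12), $\bar k\ge1$.

**Step 3: MPC follows the reference trajectory.** Consider the OCP at $(z_k,q_0,0,\theta_0)$ with $k<\bar k$, and shift time so that $Z(0)=z_k$. By (13), $Z\le q_0$ on $[0,T]$.

The *exit time* of an admissible control is the largest $s\in[0,T]$ such that $v=1$ almost everywhere on $[0,s]$. Up to time $s$ we have $w=0$, $z=Z$ and $q=q_0$. Afterwards $b>0$, and hence $v=0$, until the equilibrium is reached. Define
$$\hat z(s):=S_{T-s}(Z(s)),\quad\hat q(s):=d+c(s-\delta),\quad P(s):=\int_0^sp\,\phi(Z)\,dt,\quad g:=\hat q-P.$$
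Thus $\hat z(s)$ and $\hat q(s)$ are the terminal values of $z$ and $q$ for exit time $s$ and $w\equiv0$. Since $P'\le\lambda c$, the function $g$ is strictly increasing. Every admissible control with exit time $s$ satisfies $z(T)\le\max\{\hat q(s),0\}$, so (11) gives
$$J_T\ge z_k-\max\{g(s),0\}.\tag{14}$$

The function $\hat z$ is nondecreasing, because $\Phi(\hat z(s))=\Phi(z_k)-T+\int_0^sp\,dt$. Moreover,
$$\hat z(\delta)=S_\sigma(z_{k+1})\ge S_\sigma(z_k)\ge d=\hat q(\delta),\qquad\hat z(T)=Z(T)\le q_0=\hat q(T).$$
Hence $\hat z(s^*)=\hat q(s^*)$ for some $s^*\in[\delta,T]$. The control with exit time $s^*$ and $w\equiv0$ is admissible, since $q-z$ decreases on $[s^*,T]$ and vanishes at $T$. Its cost is $z_k-g(s^*)$.

We claim that $g(s^*)>0$. From $P(s^*)\le P(\delta)+\lambda c(s^*-\delta)=P(\delta)+\lambda(\hat q(s^*)-d)$ and $\hat q(s^*)\ge S_\sigma(z_k)$, we get
$$g(s^*)\ge(1-\lambda)S_\sigma(z_k)+\lambda d-P(\delta).$$
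In Case 1, the right-hand side is at least $d-(1+\epsilon)M\delta>0$. In Case 2, $Z(t)=S_t(z_k)$ for $t\le(1-\epsilon)\delta$, and so
$$P(\delta)=z_{k+1}-z_k+\int_0^\delta\phi(Z)\,dt\le G_\delta(z_k)+2\epsilon M\delta.$$
Since $z_k\ge C$ and $S_t(r)/r$ is nondecreasing in $r$, the choices made in Step 1 give
$$g(s^*)\ge\frac{z_k}{C}\big[(1-\lambda)d-G_\delta(C)\big]-2\epsilon M\delta>0.$$
This proves the claim.

By (14), every control with exit time $s<\delta$ costs more than $z_k-g(s^*)$. Thus every minimiser equals $(1,0)$ on $[0,\delta]$, and the next state is $(z_{k+1},q_0,0,\theta_0)$. For $k=0$ we also obtain $V_T(x_0)<C$.

**Step 4: the closed loop leaves $\mathcal A$.** By Step 3, MPC reaches $(z_{\bar k},q_0,0,\theta_0)$. Suppose that some control is admissible from this state for all time. Its exit time is finite, because $Z$ is unbounded. At that time $q=q_0$, and (12) and (13) give
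$$z\ge z_{\bar k}-\Delta>\gamma M+\tfrac13(q_0-\gamma M)>\gamma M.$$
Now (10) forces $\dot z=-M$ and $\dot q=-c\le-3M$ until $z=\gamma M$. By then, $q$ has dropped by more than $q_0-\gamma M$, which violates $z\le q$. So this state is not in $\mathcal A$, and the algorithm cannot continue forever.

**Step 5: the bound on $V_\infty(x_0)$.** Let $\delta<\gamma$, so that $d\le\gamma M$. Apply $(v,w)=(0,0)$ from $x_0$ on $[0,\sigma]$. Then $q-z$ decreases to zero, and $z(\sigma)=d$. Next apply $(0,c)$ until $z=0$, and $(0,0)$ thereafter. This control is admissible and has cost $C$. ∎

Taking $C=2\gamma M$ in (1) gives the following consequence.

**Corollary 1.** *There is one system in $\mathfrak S(\gamma,M)$ with the following property. For every $T>0$ and every $0<\delta<\min\{T,\gamma,\gamma e^{1-T/\gamma}\}$, MPC loses feasibility from some state with $V_\infty(x_0)\le2\gamma M$.*

## V. Horizons independent of the time shift

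In Section IV, the equilibrium lies on the boundary of $\mathcal E$. For interior equilibria, the term $\gamma\ln(\gamma/\delta)$ can be replaced by a constant that depends on the system. The hypothesis on $f$ in part 2 below is a growth condition in the spirit of [6].

**Theorem 3.** *Let A1 and A2 hold, let $\mathcal E$ be compact with $(\bar x,\bar u)=(0,0)$ in its interior, and let $\ell(0,0)=0$.*

1. *There is $T_0>0$ such that $V_T^{-1}[0,C]$ is forward invariant for all $C\ge\gamma M$, $T\ge C/M+T_0$ and $\delta\in(0,\gamma]$.*
2. *Suppose also that, on $\mathcal E$ and with positive constants,*
$$|f(x,u)|\le L(|x|+|u|),\qquad c_1(|x|^2+|u|^2)\le\ell(x,u)\le c_2(|x|^2+|u|^2).$$
*Then $T_0$ can be chosen such that, for the same $C$, $T$ and $\delta$, we have $V_T(\tilde x)\le V_T(\hat x)-\frac12J_\delta(\hat x,u^\star)$ on $V_T^{-1}[0,C]$, and the origin is asymptotically stable with domain of attraction containing this set.*

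*Proof.* Define $V\le C$ and $I$ as in the proof of Theorem 1. Let $x(\cdot)$ be the optimal trajectory and $E$ its cost on $[T-\gamma,T]$. Note that $S_{C/M-\gamma}(V)\le\min\{V,\gamma M\}=\gamma\phi(V)$. Proposition 1 and (5) therefore yield
$$E\le S_{T-\gamma}(V)\le\gamma\phi(V)e^{-T_0/\gamma},\qquad I\ge G_\delta(V)\ge\delta\phi(V)/2.\tag{15}$$
Extending the remainder of $u^\star$ by $\delta$ time units gives
$$V_T(\tilde x)\le V-I+V_\delta(x(T)).\tag{16}$$

*Part 1.* Choose $r>0$ such that $(x,0)\in\mathcal E$ and $\ell(x,0)\le M/2$ for $|x|\le2r$. Let $\bar f>0$ bound $|f|$ on $\mathcal E$. If $|x(T)|>r$, then $E\ge\underline\eta(r/2)\min\{\gamma,r/(2\bar f)\}$. For large $T_0$, this contradicts (15). Hence $|x(T)|\le r$, and $u\equiv0$ is admissible from $x(T)$ for $\delta_0:=r/\bar f$ time units.

For $\delta\le\delta_0$, (16) and (5) now give $V_T(\tilde x)\le S_\delta(C)+\delta M/2\le C$. For $\delta\in(\delta_0,\gamma]$, (5) and (6) give $T^\star\le C/M+\gamma\ln(2\gamma/\delta_0)$, so Theorem 1 applies once $T_0$ is large.

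*Part 2.* Along admissible trajectories, $\big|\frac d{dt}|x|^2\big|\le3L\ell/c_1$. On any interval of length at least $\gamma$, we therefore have
$$\max|x|^2\le\frac{1/\gamma+3L}{c_1}\int\ell\,dt.\tag{17}$$
Together with (15), this gives $|x(T)|^2\le c_1^{-1}(1+3L\gamma)\phi(V)e^{-T_0/\gamma}$. For large $T_0$, Gronwall's inequality shows that $u\equiv0$ is admissible from $x(T)$ for $\gamma$ time units, and that
$$V_\delta(x(T))\le\delta c_2e^{2L\gamma}|x(T)|^2\le\delta\phi(V)/4\le I/2.$$
Then (16) gives $V_T(\tilde x)\le V-I/2\le V-\delta\phi(V)/4$. Hence $V_T$ decreases to zero at the sampling instants. Asymptotic stability follows from (17) on $[0,T]$, A1 and A2. None of the requirements on $T_0$ involves $C$, $T$ or $\delta$. ∎

## VI. Constrained linear-quadratic case

In this section we assume the following.

- **(A4)** $f(x,u)=Ax+Bu$ with $(A,B)$ stabilisable, $\ell$ is a positive definite quadratic form in $(x,u)$, and $\mathcal E$ is compact and convex with the origin in its interior.

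Choose $F$ such that $A+BF$ is Hurwitz. Near the origin, the feedback $u=Fx$ is admissible and has cost $O(|x|^2)$. Hence all hypotheses of Theorem 3 hold, and $\mathcal A$ is a bounded convex neighbourhood of the origin.

In [7] and [8], $V_\infty$ is bounded by a multiple of $1/\operatorname{dist}(x,\partial\mathcal A)$, using convex combinations of controls that go back to [14]. We use the same combinations, but update their weights after each step.

**Proposition 3.** *Under A4, there is $D>0$ such that $V_\infty(x)\le D\ln\big(2+1/\operatorname{dist}(x,\partial\mathcal A)\big)$ for all $x\in\operatorname{int}\mathcal A$.*

*Proof.* Choose $r\in(0,1)$ such that the feedback is admissible from $r\mathcal A$. Then $V_\infty$ is bounded on $r\mathcal A$. Choose $\tau>0$ with $e^{(A+BF)\tau}\mathcal A\subseteq\frac12\mathcal A$.

Let $x=\lambda y$ with $y\in\mathcal A$ and $\lambda\in(r,1)$. Then $x=(1-\kappa)y+\kappa ry$, where $\kappa:=(1-\lambda)/(1-r)$. Form the same convex combination of an admissible infinite trajectory from $y$ and the feedback trajectory from $ry$. It is admissible, and at time $\tau$ it lies in
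$$(1-\kappa)\mathcal A+\tfrac{\kappa r}2\mathcal A=\lambda'\mathcal A,\qquad1-\lambda'=\vartheta(1-\lambda),\qquad\vartheta:=\frac{1-r/2}{1-r}>1.$$
Repeating this step, we reach $r\mathcal A$ after at most $1+\ln(1/(1-\lambda))/\ln\vartheta$ steps. Each step costs at most $\tau\max_{\mathcal E}\ell$.

Finally, let $\varepsilon:=\operatorname{dist}(x,\partial\mathcal A)$ and $R:=\sup_{y\in\mathcal A}|y|$. Then $(1+\varepsilon/(2R))x\in\mathcal A$, so $x\in\lambda\mathcal A$ with $1/(1-\lambda)=1+2R/\varepsilon$. ∎

**Corollary 2.** *Let A4 hold and let $\bar\delta>0$. There is $D'>0$ such that, for every compact $K\subset\operatorname{int}\mathcal A$, every $\delta\in(0,\bar\delta]$ and every*
$$T\ge D'\ln\big(2+1/\operatorname{dist}(K,\partial\mathcal A)\big),$$
*MPC is recursively feasible from $K$, and the origin is asymptotically stable with domain of attraction containing $K$.*

*Proof.* Enlarge $\gamma$ so that $\gamma\ge\bar\delta$. Apply part 2 of Theorem 3 with $C:=\max\{\gamma M,\sup_KV_\infty\}$, and bound $C$ by Proposition 3. ∎

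## VII. Example

We show that the order in Corollary 2 cannot be improved. The problem
$$\dot x=x+u_1,\qquad|x|\le2,\qquad u_1^2+u_2^2\le1,\qquad\ell=x^2+u_1^2+(u_1+u_2)^2$$
satisfies A4, and $\mathcal A=[-1,1]$. Let $\delta\le1$, $T>\delta$ and $\eta:=1/(8(4+7Te^T))$. We claim that if MPC remains feasible from $x_0$ for all time, then
$$1-x_0\ge\eta^2/8.\tag{18}$$
Consequently, $x_0=1-\varepsilon$ requires $T\ge(\frac12-o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $\delta\le1$.

The function $V_\sigma$ is convex. For $|x|\le1+e^{-T}$, the OCP with horizon $\sigma$ is feasible, so $0\le V_\sigma(x)\le7T$ because $\ell\le7$ on $\mathcal E$. Hence
$$V_\sigma(y+h)-V_\sigma(y)\le7Te^Th\qquad\text{for }y\in\mathcal A,\ 0\le h\le e^{-T}.\tag{19}$$

A closed loop that remains feasible stays in $\mathcal A$. Suppose that, in some sampling interval, $u_1<-1+\eta^2/8$ on a set of positive measure. There $|u_2|\le\eta/2$, and so $u_1+u_2\le-1+5\eta/8$. On a subset of small measure $\nu>0$, replace the input by the admissible value $(-1+\eta^2,\eta)$. This lowers the input cost by at least
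$$\big[(1-5\eta/8)^2-(1-\eta)^2\big]\nu\ge3\eta\nu/8.$$
On the sampling interval, the state rises by at most $e\eta^2\nu\le e^{-T}$, so it remains in $[-1,2]$. By (19), the state cost on this interval and the optimal remaining cost together rise by at most
$$(4+7Te^T)\,e\eta^2\nu=e\eta\nu/8<3\eta\nu/8.$$
This contradicts optimality. Thus $\dot x\ge x-1+\eta^2/8$ almost everywhere along the closed loop, and boundedness of $x$ gives (18).

## VIII. Conclusion

Under A1 and A2, the horizon (6) separates guaranteed recursive feasibility on $V_T^{-1}[0,C]$ from possible infeasibility; we make no claim for $T=T^\star$. Its divergence under fast sampling occurs for one fixed system, but not for zero-cost equilibria in the interior of compact constraint sets. Under A4, the horizon needed near the boundary of the viability kernel grows at most logarithmically, and this rate is attained. The threshold (6) is a worst case over a class of systems, so further information, such as a horizon-dependent controllability bound, may permit shorter horizons.

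## Appendix: Proof of Proposition 2

**Realisation.** The states $\xi=(z,q,b,\theta)$ form a compact space. Put $\zeta:=1-e^{-z}$, $\chi:=e^{-q}$ and
$$\Psi(\xi):=\zeta^2\,(1,\chi,b,\cos2\pi\theta,\sin2\pi\theta)\in\mathbb R^5.$$
This map is continuous, sends $\{z=0\}$ to the origin, and is injective on $\{z>0\}$. The first two equations of (9) become
$$\dot\zeta=(1-\zeta)\big[(pv-1)\phi(z)-w\big],\qquad\dot\chi=c(1-v)\chi,$$
which also make sense for infinite $z$ or $q$. Hence the derivative $H(\xi,v,w)$ of $\Psi$ along (9) is continuous, is affine in $(v,w)$, and vanishes for $z=0$.

Take the input $u=(h,v,w)\in\mathbb R^5\times\mathbb R\times\mathbb R$, the dynamics $f(x,u):=h$, and
$$\mathcal E:=\big\{\big(\Psi(\xi),H(\xi,v,w),v,w\big):(\xi,v,w)\text{ satisfies (10)}\big\}.$$
The conditions (10) are closed, so $\mathcal E$ is compact. The stage cost $\ell:=\phi(z)+|w|$, with $z:=-\ln(1-\min\{1,|x_1|\}^{1/2})$, is continuous on $\mathbb R^5\times\mathbb R^7$.

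On $X\setminus\{0\}$, the coordinates $(\zeta,\chi,b,\theta)$ are locally Lipschitz functions of $x$. Admissible trajectories therefore correspond to solutions of (9)–(10) until they reach the origin. Since $ze^{-z}\le1-e^{-z}$, we have $\dot x_1\le(2\max p/\gamma)\,x_1$, so the origin is absorbing.

**Minimisers.** By Filippov's theorem [15, Ch. 9], feasible finite-horizon OCPs have minimisers if $\mathcal E$ is compact, $f$ and $\ell$ are continuous, and the sets $\{(f(x,u),y):u\in U(x),\ y\ge\ell(x,u)\}$ are convex. Here each $U(x)$ is convex, including $U(0)$, and $f$ and $\ell$ are affine on it.

**Assumption A1.** The input $(v,w)=(0,0)$ always satisfies (10), so $\ell^\star=\phi(z)$. This function is continuous on the compact set $X$ and vanishes only at the origin.

**Assumption A2.** Let $\mathcal N:=\{z<\gamma M\}$, so that $\ell^\star=M$ on $X\setminus\mathcal N$. From a state in $\mathcal N\cap X$, apply $(v,w)=(0,c)$ until $z=0$, and $(0,0)$ thereafter. Since $\dot z\le-c=\dot q$, this control is admissible. Its cost is $z=\gamma\ell^\star$.

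**Assumption A3.** An infinite trajectory of finite cost satisfies $\liminf_{t\to\infty}z(t)=0$. Hence (11) gives $V_\infty\ge z$, which also holds for $z=\infty$. Proposition 1 with $r=\gamma\phi(z)\le z$ and (5) now yield
$$V_t\ge\frac{t\,\ell^\star}{1+t/\gamma}\ge\frac{t\,\ell^\star}{1+T/\gamma}\qquad\text{for }0<t\le T.\qquad∎$$
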